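# A short proof of the matrix-cut rank bounds for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Dash (2001) proved that the subtour relaxation of the $n$-city traveling salesman problem has rank between $\lfloor n/8\rfloor$ and $n+1$ for the operator that combines semi-definite matrix cuts with Gomory-Chvátal cuts. We give a short, self-contained proof, which also sharpens the bounds to $\lfloor n/4\rfloor-1$ and $n$. The lower bound comes from two disjoint cycles and a set of cities, each of which can be inserted into either cycle. The upper bound uses only the fact that the variables sum to $n$, and does not need semi-definiteness. We also reprove their results on two polytopes of semi-definite rank $n$ in the $n$-cube.

**Key words.** Matrix cuts, Gomory-Chvátal cuts, rank of polytopes, subtour relaxation.

The operators of Lovász and Schrijver (1991) and the Gomory-Chvátal operator each replace a polytope in the unit cube by a smaller convex set with the same 0-1 vectors. The rank of the polytope counts the rounds needed to reach its integer hull. Cook and Dash (2001) exhibited two polytopes in the $n$-cube with semi-definite rank $n$. The first has Chvátal rank 1, and the second keeps rank $n$ when the two kinds of cuts are combined. From the second they derived their main theorem: the subtour relaxation on $n$ cities has combined rank at least $\lfloor n/8\rfloor$ and at most $n+1$.

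Their lower bound passes through an auxiliary polytope. They determine its rank, show that the operators respect flipping, embedding and duplication of coordinates, and map it into the subtour relaxation by a construction of Chvátal, Cook and Hartmann (1989) that uses eight cities per coordinate. Dey, Dubey and Molinaro (2021) use the same map to bound branch-and-bound trees. For the upper bound, Cook and Dash enlarge the relaxation to an anti-blocking polytope, apply a lemma of Lovász and Schrijver inductively, and restrict to a face.

We work in the subtour relaxation throughout, so neither auxiliary polytope is needed, nor any lemma on maps, faces or anti-blocking sets. Our construction uses four cities per coordinate. Each point we need is the midpoint of two subgraphs, which makes the subtour inequalities quick to check. The idea of using a cube of two-cycle subgraphs is due to Chvátal, Cook and Hartmann. To our knowledge, the four-city construction and the constant $1/4$ are new.

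Our two general lemmas use familiar ideas. Lemma 2.1 is a blockwise form of the rounding arguments of Chvátal, Cook and Hartmann (1989) for Gomory-Chvátal cuts, and of Cook and Dash (2001) and Goemans and Tunçel (2001) for matrix cuts. Such arguments are developed further by Buresh-Oppenheim et al. (2006) and Dash and Dubey (2021). Lemma 2.2 multiplies an equation by the variables, as in Sherali and Adams (1990), and then conditions on one variable at a time. Goemans (1998) has a related bound for the semi-definite operator.

Section 1 contains the definitions and Section 2 the two lemmas. Section 3 treats the two examples in the cube. The main theorem is proved in Section 4, which does not depend on Section 3.

## 1 The operators

Let $Q_m=[0,1]^m$. For $x\in R^m$ put $\overline x=(1,x)$ and $\hat x=(0,x)$, the new coordinate having index 0. Write $x(J)=\sum_{j\in J}x_j$. For a closed convex set $K\subseteq Q_m$, let $K_I$ be the convex hull of its 0-1 vectors, and let
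$$\overline K=\{\lambda\overline x:\lambda>0,\ x\in K\}\cup\{\mathbf 0\}.$$

A *certificate* for $x$ over $K$ is a square matrix $Y$, with columns $Y_0,\dots,Y_m$, such that

$$\text{row 0, column 0 and the diagonal of } Y \text{ all equal } \overline x, \tag{1}$$

$$Y_j\in\overline K\quad\text{and}\quad Y_0-Y_j\in\overline K\qquad(j=1,\dots,m). \tag{2}$$

The sets $N_0(K)$, $N(K)$ and $N_+(K)$ consist of the points that have, respectively, a certificate, a symmetric certificate, and a symmetric positive semi-definite certificate.

The Gomory-Chvátal closure $K'$ consists of the points $x\in K$ that satisfy $c^Tx\le\lfloor\gamma\rfloor$ whenever $c$ is integral and $c^Ty\le\gamma$ for all $y\in K$. The combined operator is
$$N_*(K)=N_+(K)\cap K'.$$

All these operators are monotone and yield closed convex sets. A 0-1 vector $z\in K$ has the certificate $\overline z\,\overline z^T$, and so
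$$K_I\subseteq N_*(K)\subseteq N_+(K)\subseteq N(K)\subseteq N_0(K)\subseteq K. \tag{3}$$

The *rank* of a polytope $P$ for an operator is the least number of iterations taking $P$ to $P_I$. The $N_+$ rank is called the *semi-definite rank*, and the rank for $K\mapsto K'$ is the *Chvátal rank*.

We quote one result of Lovász and Schrijver (1991), and use it only for the upper bound in Theorem 3.2.

**Theorem 1.1** *Every polytope $P\subseteq Q_m$ satisfies $N^m(P)=P_I$.* □

## 2 Two lemmas

Let $x^*\in\{0,\frac12,1\}^m$, and let $d_1,\dots,d_k\in\{0,\pm\frac12\}^m$ be vectors whose supports partition $\{j:x^*_j=\frac12\}$. For $\sigma\in\{-1,0,1\}^k$ define
$$x(\sigma)=x^*+\sum_{i=1}^k\sigma_id_i. \tag{4}$$
Call the index $i$ *free* in $\sigma$ if $\sigma_i=0$. The first lemma says that each round of $N_*$ costs at most one free index.

**Lemma 2.1** *Let $P\subseteq Q_m$ be a polytope and let $0\le r\le k$. If $x(\sigma)\in P$ whenever $\sigma$ has at least $r$ free indices, then $x^*\in N_*^{k-r}(P)$.*

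**Proof:** We show by induction on $t$ that $x(\sigma)\in N_*^t(P)$ whenever $\sigma$ has at least $r+t$ free indices. The case $t=0$ is the hypothesis. Let $t\ge1$, $K=N_*^{t-1}(P)$ and $x=x(\sigma)$, and let $I\ne\emptyset$ be the set of free indices. By induction $x\pm d_i\in K$ for all $i\in I$, and hence $x\in K$.

Consider the positive semi-definite matrix
$$Y=\overline x\,\overline x^T+\sum_{i\in I}\hat d_i\hat d_i^{\,T},$$
which has $Y_0=\overline x$. If $x_j\in\{0,1\}$, then $Y_j=x_j\overline x$. If $x_j=\frac12$, then $j$ lies in the support of exactly one $d_i$ with $i\in I$. In that case $Y_{jj}=\frac14+\frac14$, and $Y_j$ and $Y_0-Y_j$ are the two vectors $\frac12(\overline x\pm\hat d_i)$. Thus (1) and (2) hold, and $x\in N_+(K)$.

Now let $c$ be integral, with $c^Ty\le\gamma$ on $K$. If $c^Tx$ is an integer, it is at most $\lfloor\gamma\rfloor$. Otherwise, since $x+\sum_{i\in I}d_i$ is integral, $c^Td_i$ is not an integer for some $i\in I$. Both $c^Tx$ and $c^Td_i$ then lie in $\frac12+Z$. The two numbers $c^T(x\pm d_i)$ are therefore integers, so they and their average $c^Tx$ are at most $\lfloor\gamma\rfloor$. Hence $x\in K'$. □

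**Lemma 2.2** *If a polytope $P\subseteq Q_m$ lies in the hyperplane $\mathbf 1^Tx=s$, where $s$ is a positive integer, then $N^s(P)=P_I$.*

**Proof:** We show by induction on $t$ that a point $x\in N^t(P)$ with at least $s-t$ coordinates equal to 1 lies in $P_I$. Let $D=\{j:x_j=1\}$. If $|D|\ge s$, then $x$ is a 0-1 vector; this covers $t=0$.

Otherwise let $Y$ be a symmetric certificate for $x$ over $K=N^{t-1}(P)$. Every column of $Y$ is orthogonal to $(s,-\mathbf 1)$. By symmetry so is every row, that is, $s\overline x=\sum_{j\ge1}Y_j$. For $j\in D$, the vector $Y_0-Y_j\in\overline K$ has 0th coordinate zero, so $Y_j=\overline x$. Therefore
$$(s-|D|)\,\overline x=\sum_{j\ge 1,\ j\notin D}Y_j .$$
By (1) and (2), each nonzero $Y_j$ is a positive multiple of $\overline y$ for some $y\in K$ with $y_j=1$. So $x$ is a convex combination, with positive weights, of points of $K$ that each have a 1 outside $D$. These points also equal 1 on $D$, because $x$ does. By induction they lie in $P_I$, and so does $x$. □

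## 3 Two polytopes of rank $n$

The first example of Cook and Dash is
$$C_n=\{x\in Q_n:\mathbf 1^Tx\ge\tfrac12\}.$$
Its integer hull is $\{x\in Q_n:\mathbf 1^Tx\ge1\}$, so its Chvátal rank is 1. We obtain its semi-definite rank, and the agreement of the three matrix-cut operators on it, by writing down the iterates. For $t\ge0$ let
$$R_t=\{x\in Q_n:\ 2\cdot\mathbf 1^Tx-x(J)\ge1\ \text{ for all } J\subseteq\{1,\dots,n\}\text{ with }|J|\le t\}.$$
The matrix in the proof below is the one used by Cook and Dash. Au and Tunçel (2018) analyze this example for stronger operators.

**Theorem 3.1** *For all $t\ge0$ we have $N_0^t(C_n)=N^t(C_n)=N_+^t(C_n)=R_t$. The semi-definite rank of $C_n$ is $n$.*

**Proof:** We have $R_0=C_n$ and $R_t\supseteq R_n=(C_n)_I$. Also $\frac1{n+1}\mathbf 1\in R_{n-1}\setminus R_n$. By (3), it suffices to prove
$$N_0(R_t)\subseteq R_{t+1}\subseteq N_+(R_t).$$

Let $|J|=t+1$ and $j\in J$. The inequality for $J$ holds at points of $R_t$ with $x_j=1$. At points with $x_j=0$, it coincides with the inequality for $J\setminus\{j\}$. By (1) and (2), every point of $N_0(R_t)$ is a convex combination of points of these two kinds. This gives the first inclusion.

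Let $x\in R_{t+1}$ and $s=\mathbf 1^Tx$. If $s\ge1$, then $x\in(C_n)_I\subseteq N_+(R_t)$. Otherwise, with $e_j$ the unit vectors of $R^n$, put
$$Y=(1-s)\,\overline{\mathbf 0}\,\overline{\mathbf 0}^T+\sum_{j=1}^n x_j\,\overline{e_j}\,\overline{e_j}^T .$$
This matrix is positive semi-definite and satisfies (1), and $Y_j=x_j\overline{e_j}\in\overline{R_t}$. Further, $Y_0-Y_j=(1-x_j)\overline y$, where $y=(x-x_je_j)/(1-x_j)$ lies in $Q_n$ because $s<1$. For $|J|\le t$,
$$(1-x_j)\bigl(2\cdot\mathbf 1^Ty-y(J)-1\bigr)=2s-x(J\cup\{j\})-1\ge0 .$$
Thus $y\in R_t$, and $Y$ is a certificate for $x$ over $R_t$. □

The second example is
$$P_n=\Bigl\{x\in Q_n:\sum_{j\in J}x_j+\sum_{j\notin J}(1-x_j)\ge\tfrac12\ \text{ for all }J\subseteq\{1,\dots,n\}\Bigr\}.$$

**Theorem 3.2** *The $N_*$ rank and the semi-definite rank of $P_n$ both equal $n$.*

**Proof:** The polytope contains no 0-1 vector, but it contains every point of $Q_n$ with a coordinate equal to $\frac12$. Lemma 2.1, with $x^*=\frac12\mathbf 1$, $d_i=\frac12e_i$ and $r=1$, gives $\frac12\mathbf 1\in N_*^{n-1}(P_n)$. Now apply (3) and Theorem 1.1. □

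## 4 The subtour relaxation

Let $(V,E)$ be the complete graph on $n\ge3$ vertices, and let $\delta(W)$ be the set of edges with exactly one end in $W$. The subtour relaxation $H$ of Dantzig, Fulkerson and Johnson (1954) consists of the points $x\in[0,1]^E$ with
$$x(\delta(\{v\}))=2\quad(v\in V),\qquad x(\delta(W))\ge2\quad(\emptyset\ne W\subsetneq V).$$
Its 0-1 vectors are the incidence vectors of tours, that is, Hamiltonian cycles.

Suppose $k=\lfloor n/4\rfloor\ge2$. Divide the cities into

- a cycle $A$ on $k$ vertices, with edges $a_1,\dots,a_k$;
- a cycle $B$ on $n-2k\ge2k$ vertices, in which we choose pairwise disjoint edges $b_1,\dots,b_k$;
- $k$ further cities $u_1,\dots,u_k$.

When $k=2$, the cycle $A$ is one edge taken twice, and edges are counted with multiplicity.

To *insert* $u$ into an edge $vw$ is to replace that edge by the path $v,u,w$. For $\sigma\in\{-1,1\}^k$, form $F_\sigma$ by inserting each $u_i$ into $a_i$ if $\sigma_i=1$, and into $b_i$ if $\sigma_i=-1$. Every $F_\sigma$ consists of two disjoint cycles covering $V$.

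Let $x^*$ be the average of the incidence vectors of the $F_\sigma$. Let $d_i$ be half the change in the incidence vector when $u_i$ moves from $b_i$ to $a_i$. Then $F_\sigma$ has the incidence vector $x(\sigma)$ given by (4).

The vector $d_i$ equals $\pm\frac12$ on the two triangles that $u_i$ forms with $a_i$ and $b_i$, and is zero elsewhere. For $k\ge3$ the $2k$ triangles are edge-disjoint, and $x^*$ equals $\frac12$ on their edges, 1 on the remaining edges of $B$, and 0 elsewhere (Figure 1). This is the setting of Lemma 2.1. For $k=2$ the only change in $x^*$ is that the edge of $A$ has value 1.

```
 A:    o-------o-------o-------o
        \     / \     / \     /
         \   /   \   /   \   /
          u_1     u_2     u_3
         /   \   /   \   /   \
 B:   ==o-----o=o-----o=o-----o==
```

*Figure 1: The point $x^*$ for $n=12$. Single lines have value $\frac12$ and double lines have value 1. The two end vertices of the top row are identified, as are the two end edges of the bottom row.*

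**Theorem 4.1** *For $n\ge3$, the $N_*$ rank of $H$ is at least $\lfloor n/4\rfloor-1$ and at most $n$. In particular, it lies between $\lfloor n/8\rfloor$ and $n+1$.*

**Proof:** The degree equations give $\mathbf 1^Tx=n$ on $H$, so Lemma 2.2 and (3) yield the upper bound. For the lower bound we may assume $k=\lfloor n/4\rfloor\ge2$. We prove two claims.

(i) *$x^*\notin H_I$.* Otherwise some tour $T$ uses every edge with $x^*_e=1$ and no edge with $x^*_e=0$. Let $b_i=vw$. The other edge of $B$ at $v$ has value 1, so it lies in $T$. The second edge of $T$ at $v$ must be $vw$ or $vu_i$, and the same reasoning applies at $w$. Hence $T$ contains either $b_i$ or the path $v,u_i,w$. As this holds for every $i$, the tour contains a cycle that misses $A$, which is impossible.

(ii) *$x(\sigma)\in H$ if $\sigma$ has at least two free indices.* Complete $\sigma$ by inserting all the free cities into $A$, and again by inserting them all into $B$. Call the resulting subgraphs $F$ and $F'$. Their midpoint is $x(\sigma)$, which therefore satisfies the degree equations. It lies in $[0,1]^E$ by the description above.

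Let $\emptyset\ne W\subsetneq V$. Each of $F$ and $F'$ has an even number of edges in $\delta(W)$, and we need the two numbers to total at least 4. This is clear if both are positive. If $F$, say, has no edge in $\delta(W)$, then $W$ and $V\setminus W$ are the vertex sets of its two cycles. Each free city is then separated by the cut from both of its neighbors in $F'$. So $F'$ has at least four edges in $\delta(W)$, which proves (ii).

It follows that $x^*\in N_*^{k-2}(H)$: directly from (ii) if $k=2$, and from Lemma 2.1 with $r=2$ if $k\ge3$. By (i), the rank is at least $k-1$.

Finally, $\lfloor n/4\rfloor-1\ge2\lfloor n/8\rfloor-1\ge\lfloor n/8\rfloor$ for $n\ge8$, and $\lfloor n/8\rfloor=0$ for $n<8$. □

Since $N_*(K)\subseteq K'$, the lower bound $\lfloor n/4\rfloor-1$ also holds for the Chvátal rank of $H$, where Chvátal, Cook and Hartmann (1989) obtained $\lfloor n/8\rfloor$.

Cook and Dash remark that a result of Goemans (1998) lowers their upper bound to $n-2$. This too holds already for $N$. The induction in Lemma 2.2 can start from $n-2$ in place of $n$, because every $x\in H$ with at least $n-2$ coordinates equal to 1 lies in $H_I$. Indeed, unless $x$ is a tour, its edges of value 1 form two paths covering $V$, each with at least one edge. The cut between the paths forces the remaining weight of 2 onto the four edges joining their ends. The degree equations then make $x$ a convex combination of two tours.

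The method also applies to the asymmetric problem, whose relaxation requires weight 1 entering and leaving each vertex, and weight at least 1 leaving each proper nonempty set. Its $N_*$ rank lies between $\lfloor n/3\rfloor-1$ and $n$. The upper bound is again Lemma 2.2. For the lower bound, let $k=\lfloor n/3\rfloor\ge2$, orient $A$ and $B$, and let $b_1,\dots,b_k$ be any distinct arcs of $B$. In (i), a tour that omits $b_i=(v,w)$ must leave $v$ by $(v,u_i)$ and enter $w$ by $(u_i,w)$. In (ii), either both $F$ and $F'$ have an arc leaving $W$, or one has none and each free city gives the other such an arc.
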